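# Enforcing contraction without Jacobian estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-based designs for contraction rely on an estimate of the Jacobian of the plant. We show that periodic sampled-data feedback can do without one. For a continuous-time plant of which only Lipschitz and perturbation bounds are known, we build a semidefinite program from one short record. If it is feasible, replaying the recorded input with state-dependent timing makes the period map a contraction on a ball. A model-free experiment gives feasibility whenever the plant is close enough, in sup norm and on the scale of the experiment, to some controllable linear system. Given unconstrained inputs and a Lipschitz model that is controllable in arbitrarily short time, the method tolerates unmatched remainders with any prescribed size $\varepsilon$ and any prescribed Lipschitz constant $\ell$. For controllable linear models the resulting incremental stability is global, and we determine its price. If the controllability index is $\nu\ge2$, $\ell$ is large and the remainder may vary in time at rate $\varepsilon\ell$, the least steady-state speed over all controllers with piecewise continuous inputs is of exact order $\varepsilon\ell^{\nu-1}$.

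## I. Introduction

A contractive system forgets its initial condition and responds to each forcing signal with a unique steady state [2], [3]. When a model is available, convex conditions for obtaining such properties by feedback are well developed [4]. Building on [5], [6], Hu, De Persis and Tesi [1] showed that data can replace the model if the vector field is a linear combination of known functions. Data-based output regulation has since been developed along the same lines [7], [8].

Real plants do not lie in the span of a finite dictionary, and the remainder raises a basic difficulty. Contraction is a property of the *Jacobian* of the vector field, whereas samples constrain its *values*. The design in [1, Sec. V-B] needs a bound on the Jacobian of the remainder that is small enough for a matrix inequality to hold. Set-membership and kernel methods [10], [11] bound the remainder itself, and the use of such bounds is left open in [1]. With additional smoothness one can estimate derivatives, as in [9]. Under a Lipschitz prior alone this is not possible: a remainder too small to be seen in the data can make the linearization unstabilizable.

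*Contribution and related works.* We show that an upper bound on the Lipschitz constant, however large, is enough derivative information. The controller replays a recorded input and adjusts only how long certain input values are held. Prolonging a hold displaces the state along its own velocity, which is a value of the vector field and can be measured. We prove the following.

1. A semidefinite program (SDP) built from one record certifies contraction on a ball, without a dictionary or a model (Theorem 1). For $n$ states and $m$ inputs, an experiment with $2nm$ velocity samples makes it feasible if the plant is sufficiently close in sup norm to an unknown controllable linear system (Theorem 2). For underactuated plants, no finite dataset supports such a guarantee for time-invariant feedback when the Lipschitz bound has any slack (Proposition 1).
2. If a Lipschitz model is controllable in arbitrarily short time, contraction can be enforced against remainders of any prescribed size and Lipschitz constant. No matching, triangularity or small-gain condition is needed (Theorem 3). For linear models we obtain a global estimate, and controllability is also necessary (Theorem 4). Corollary 2 applies this to the design of [1] with small sup-norm remainders, assuming a controllable linearization.
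3. For linear models with controllability index $\nu\ge2$ and the time-varying remainder class defined below, every controller achieving the global estimate must keep the plant moving. For large $\ell$, the speed it requires matches that of our design up to a constant (Theorem 5).

Several ingredients are classical. The closest earlier idea is the dither of Zames and Shneydor [12], which narrows the sector of a nonlinearity by oscillating its argument; see also vibrational control [13]. Here the remainder is an arbitrary function of the whole state, and its Jacobian is not averaged. Gaining control authority along a loop is the idea of Coron's return method [14]. Time scaling and switching times serve as design variables in [15], [16]. Sussmann [17] and Lukes [18] showed that *controllability* survives small and bounded perturbations, respectively. The cost of fast steering goes back to Seidman [19]. To our knowledge, the incremental guarantees above and their sharp price are new.

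*Outline.* Section II states the problem and Section III gives the data-based design. Section IV treats models with remainders. Section V proves the lower bound. The Appendix contains a steering estimate.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the 1-norm and $\|\cdot\|$ for the induced 2-norm. The vector of ones is $\mathbf 1$, and $e_j$ is the $j$-th coordinate vector. For a pair $(A,B)$, set $\mathcal R_0=\{0\}$ and $\mathcal R_k=\operatorname{im}[B\ \ AB\ \cdots\ A^{k-1}B]$. The controllability index $\nu$ is the least $k$ with $\mathcal R_k=\mathbb R^n$. All inputs are piecewise continuous, and relations between derivatives hold almost everywhere.

## II. Set-up and problem formulation

Consider the system
$$\dot x=f(x,u)+d(t,x),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
The state is measured exactly and the input is unconstrained. Until Section IV, $f$ is unknown.

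**Assumption 1.** The function $f$ is continuous, and $|f(x,u)-f(\hat x,u)|\le L_f|x-\hat x|$ for all $x,\hat x,u$, with $L_f$ known. □

**Assumption 2.** For known $\varepsilon>0$ and $\ell\ge0$, the perturbation belongs to the class $\mathcal D(\varepsilon,\ell)$ of functions $d(t,x)=r(t,x)+w(t)$ such that $w$ is measurable, $\sup|r|+\sup|w|\le\varepsilon$, and
$$|r(t,x)-r(\hat t,\hat x)|\le \ell\,|x-\hat x|+\varepsilon\ell\,|t-\hat t|. \tag{2}$$
□

The term $r$ is a remainder, possibly time-invariant, and $w$ is a process disturbance. Both may act in every direction. We set $L:=L_f+\ell$.

*Dataset.* A *record* is an input $\bar u$ on $[0,h]$ together with a solution of $\dot{\bar x}=f(\bar x,\bar u)+\bar d(t)$, where $|\bar d|\le\varepsilon$. It contains $N$ *holds*. These are disjoint intervals $I_i=[t_i-\sigma,t_i)\subset[0,h]$ on which $\bar u$ equals a constant $u_i$. Besides $\bar u$ and the holds, the design uses only
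$$x_0:=\bar x(0),\qquad x_{\rm f}:=\bar x(h),\qquad V:=[v_1\ \cdots\ v_N], \tag{3}$$
where the velocity samples satisfy $|v_i-f(\bar x(t_i),u_i)|\le\varepsilon$.

*Problem.* We seek a sampled-data controller, which selects the input on $[kh,(k+1)h)$ as a function of $x(kh)$. Let $F_k:x(kh)\mapsto x((k+1)h)$ be the closed-loop period map.

**Definition 1.** The closed loop is *contractive on $\mathcal X$ with factor $\kappa\in(0,1)$* if, for all $d\in\mathcal D(\varepsilon,\ell)$ and all integers $k$,
$$F_k(\mathcal X)\subseteq\mathcal X,\qquad |F_k(\xi)-F_k(\hat\xi)|\le\kappa|\xi-\hat\xi|\quad\text{for all }\xi,\hat\xi\in\mathcal X. \tag{4}$$
□

We also use a property that makes sense for any controller. It asks for $c_0,\lambda>0$ such that
$$|x(t)-\hat x(t)|\le c_0e^{-\lambda t}|x(0)-\hat x(0)|+c_0\int_0^te^{-\lambda(t-s)}|w(s)-\hat w(s)|\,ds \tag{5}$$
whenever $x,\hat x$ are closed-loop solutions under perturbations $r+w$ and $r+\hat w$ satisfying Assumption 2. The constants must not depend on $r,w,\hat w$. We say that (5) holds *globally* if solutions exist on $[0,\infty)$ and satisfy it for all initial states.

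## III. Control design

### A. A data-dependent representation of the period map

Let $\mathcal T:=\{\tau\in\mathbb R^N:\mathbf 1^\top\tau=0,\ |\tau_i|\le\sigma/2\}$. For $\tau\in\mathcal T$, let $\omega_\tau$ equal $\tau_i/\sigma$ on $I_i$ and zero elsewhere, and define
$$\theta_\tau(s):=\int_0^s(1+\omega_\tau),\qquad u^\tau:=\bar u\circ\theta_\tau^{-1}.$$
The map $\theta_\tau$ is a bi-Lipschitz bijection of $[0,h]$. Thus $u^\tau$ is the recorded input with the $i$-th hold prolonged by $\tau_i$.

Let $\Phi_k(\xi,\tau)$ be the state reached at time $(k+1)h$ from $x(kh)=\xi$ under this input. Set
$$\bar v:=\max_i|v_i|+2\varepsilon,\qquad \gamma:=2\varepsilon+10Lh\bar v .$$

**Lemma 1.** *Let Assumptions 1 and 2 hold and $Lh\le1/4$. Let $\tau,\hat\tau\in\mathcal T$, and let $\xi,\hat\xi$ lie within distance $\bar vh$ of $x_0$. Then*
$$\big|\Phi_k(\xi,\tau)-\Phi_k(\hat\xi,\hat\tau)-(\xi-\hat\xi)-V(\tau-\hat\tau)\big|\le\tfrac43Lh|\xi-\hat\xi|+\gamma|\tau-\hat\tau|_1, \tag{6}$$
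$$|\Phi_k(x_0,0)-x_{\rm f}|\le3\varepsilon h. \tag{7}$$
*Throughout the period, the two solutions differ by at most $c_1(|\xi-\hat\xi|+|\tau-\hat\tau|_1)$, where $c_1$ depends only on the record and $\varepsilon$.*

*Proof.* By a time shift we may take $k=0$. Put $\mu=Lh$, so that $e^\mu\le\frac43$ and $e^\mu-1\le\frac43\mu$.

On $I_i$ we have $|\dot{\bar x}|\le\bar v+L|\bar x-\bar x(t_i)|$. Gronwall's inequality gives $L|\bar x-\bar x(t_i)|\le\frac43\mu\bar v$. Hence
$$|f(\bar x,u_i)-v_i|\le\varepsilon+\tfrac43\mu\bar v,\qquad |f(\bar x,u_i)|\le\tfrac43\bar v\qquad\text{on }I_i. \tag{8}$$

We now read the solution in the time of the record. Write $\omega,\theta$ for $\omega_\tau,\theta_\tau$, and let $y(s)=x(\theta(s))$. Then
$$(y-\bar x)'=(1+\omega)\big[f(y,\bar u)-f(\bar x,\bar u)\big]+\omega f(\bar x,\bar u)+(1+\omega)d(\theta,y)-\bar d .$$
Since $\int_0^h(1+\omega)=h$, $\int_0^h|\omega|\le h/2$ and $2\varepsilon\le\bar v$,
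$$|y-\bar x|\le\tfrac43\big(|\xi-x_0|+\tfrac23\bar vh+2\varepsilon h\big)\le4\bar vh. \tag{9}$$
For $\xi=x_0$ and $\tau=0$, only the last term in the parentheses is present. This proves (7).

Let $g_s(t,y):=f(y,\bar u(s))+r(t,y)$, and mark the second solution with hats. By (8) and (9),
$$|g_s(\hat\theta,\hat y)-v_i|\le2\varepsilon+6\mu\bar v\qquad\text{on }I_i. \tag{10}$$
The difference $z=y-\hat y$ satisfies
$$z(s)=\xi-\hat\xi+\int_0^s(1+\omega)\big[g(\theta,y)-g(\hat\theta,\hat y)\big]+\int_0^s(\omega-\hat\omega)\,g(\hat\theta,\hat y)+\int_{\hat\theta(s)}^{\theta(s)}w. \tag{11}$$
Put $D=|\tau-\hat\tau|_1$. The entries of $\tau-\hat\tau$ sum to zero, so $|\theta-\hat\theta|\le D/2$. By (2), the first integral in (11) has norm at most
$$J(s):=\int_0^sL(1+\omega)\big(|z|+\varepsilon D/2\big).$$
Using (10) for the second integral and $|w|\le\varepsilon$ for the third, we get
$$|z|+\varepsilon D/2\le|\xi-\hat\xi|+(\bar v+\varepsilon+6\mu\bar v)D+J\le|\xi-\hat\xi|+3\bar vD+J .$$
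Gronwall's inequality yields
$$J(h)\le\tfrac43\mu\big(|\xi-\hat\xi|+3\bar vD\big),\qquad |z|\le\tfrac43\big(|\xi-\hat\xi|+3\bar vD\big).$$
At $s=h$ the third integral in (11) vanishes. By (10), the second differs from $V(\tau-\hat\tau)$ by at most $(2\varepsilon+6\mu\bar v)D$. Adding $J(h)$ gives (6).

Finally, (9) bounds the speed of $\hat x$ by $\operatorname{ess\,sup}|\dot{\bar x}|+2\varepsilon+\bar v$. At time $t=\theta(s)$, the solutions differ by at most $|z(s)|$ plus this speed times $D/2$. ∎

The essential feature of (6) is that it involves only the velocities *during the holds*. Between holds the record may move arbitrarily fast at no cost in the estimate.

### B. Contractivity from data

**Theorem 1.** *Let Assumptions 1 and 2 hold and $Lh\le1/4$. Consider the following conditions on $\kappa\in(0,1)$, $\rho>0$ and a matrix $G\in\mathbb R^{N\times n}$ with rows $G_i$:*
$$\mathbf 1^\top G=0, \tag{12a}$$
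$$\|I_n-VG\|+\tfrac43Lh+\gamma\sum_i|G_i|\le\kappa, \tag{12b}$$
$$\rho\le\bar vh,\qquad 2\rho|G_i|\le\sigma\quad(i=1,\dots,N), \tag{12c}$$
$$|x_{\rm f}-x_0|+3\varepsilon h\le(1-\kappa)\rho. \tag{12d}$$
*If they are feasible, the controller*
$$u(kh+t)=u^{\tau}(t)\quad(0\le t<h),\qquad \tau=-G\big(x(kh)-x_0\big), \tag{13}$$
*makes (1) contractive on $\mathcal X=\{x:|x-x_0|\le\rho\}$ with factor $\kappa$.*

*Proof.* By (12a) and (12c), $\tau\in\mathcal T$ whenever $x(kh)\in\mathcal X$, and Lemma 1 applies. Substituting $\tau-\hat\tau=-G(\xi-\hat\xi)$ in (6) and using (12b) gives the inequality in (4). By (7) and (12d), every $\xi\in\mathcal X$ then satisfies
$$|F_k(\xi)-x_0|\le\kappa\rho+3\varepsilon h+|x_{\rm f}-x_0|\le\rho. \qquad ∎$$

### C. Discussion

*On conditions (12).* They form an SDP in $(G,\kappa,1/\rho)$. The equations $VG=I_n$ and $\mathbf 1^\top G=0$ are solvable exactly when the velocity samples affinely span $\mathbb R^n$. This takes the place of the rank condition on the dictionary in [1]. The other conditions require a record that is short, nearly closed, and fast during the holds compared with $\varepsilon$.

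*On asymptotic properties.* The usual consequences of contraction follow.

**Corollary 1.** *Under the conditions of Theorem 1, (5) holds for initial states in $\mathcal X$, with $e^{-\lambda h}=\kappa$. For each $d\in\mathcal D(\varepsilon,\ell)$ there is exactly one solution on $\mathbb R$ with $x(kh)\in\mathcal X$ for all $k$. If $d$ is $jh$-periodic in time for an integer $j\ge1$, so is this solution.*

*Proof.* With $x(kh)$ fixed, changing $w$ to $\hat w$ leaves the input unchanged over the period. It changes $x(t)$ by at most $\frac43\int_{kh}^t|w-\hat w|$. Combining this with (4) and the last claim of Lemma 1 gives (5).

For fixed $k$, the compact sets $F_{k-1}\circ\dots\circ F_{k-i}(\mathcal X)$ are nested and have diameter at most $2\rho\kappa^i$. Their single common point defines $x(kh)$. Periodicity follows from uniqueness. ∎

*Feasibility of (12).* A suitable record can be generated without a model. Let $\phi$ be smooth, supported in $(0,1)$ and of integral one. Put $N=2nm$ and $\sigma=h/(3N)$. For $0\le k<n$ and $1\le j\le m$, define an input block $b_{kj}$ of duration $3\sigma$ by its values on the three thirds:
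$$b_{0j}=(0,\ e_j,\ 0),\qquad b_{kj}=\big(\sigma^{-k}\phi^{(k-1)}(t/\sigma)e_j,\ \ 0,\ -\sigma^{-k}\phi^{(k-1)}(t/\sigma-2)e_j\big)\quad(k\ge1).$$
The *probing input of amplitude $a$* concatenates the pairs $(ab_{kj},-ab_{kj})$ over all $k,j$. Its holds are the middle thirds.

**Theorem 2.** *Let $(A,B)$ be controllable and fix $L$. For every sufficiently small $h>0$ there are $\eta,R>0$ with the following property. Suppose Assumptions 1 and 2 hold and, for some $a>0$,*
$$\varepsilon\le\eta a,\qquad |f(x,u)-Ax-Bu|\le\eta a\quad\text{for }|x|,|u|\le Ra. \tag{14}$$
*Then every record generated from $x_0=0$ by the probing input of amplitude $a$ makes (12) feasible with $\kappa=1/2$.*

*Proof.* Conditions (12) are preserved when $V,x_{\rm f},\varepsilon,\rho$ are multiplied by $a$ and $G$ is divided by $a$. Replacing $f$ by $f(a\,\cdot,a\,\cdot)/a$, we may therefore take $a=1$.

Consider first the exact record of $\dot x=Ax+Bu$. Integration by parts shows that the first pulse of $b_{kj}$, $k\ge1$, adds to the state the vector
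$$A^{k-1}\int_0^1e^{A\sigma(1-s)}Be_j\,\phi(s)\,ds=A^{k-1}Be_j+O(h).$$
Any block started at zero thus ends at some $z=O(h)$. A pair of opposite blocks ends at $(e^{3A\sigma}-I)z=O(h^2)$. Hence $x_{\rm f}=O(h^2)$ and $V=V_0+O(h)$, where $V_0$ has columns $\pm A^kBe_j$.

The matrix $V_0$ has full row rank and $V_0\mathbf 1=0$. So there are a bounded open neighborhood $\mathcal V$ of $V_0$ and a constant $g$ such that each $V\in\mathcal V$ admits a $G$ with $VG=I_n$, $\mathbf 1^\top G=0$ and $\sum_i|G_i|\le g$.

Take $\rho=\sigma/(2g)$. Then (12c) holds, because $1=\|VG\|\le\bar vg$. It remains to ensure
$$V\in\mathcal V,\qquad \tfrac43Lh+\gamma g<\tfrac12,\qquad |x_{\rm f}|+3\varepsilon h<\frac h{12Ng}. \tag{15}$$
For the linear record with $\varepsilon=0$, these hold for all small $h$.

Fix such an $h$, and let $R$ bound the state and input of the linear record. By (14) and Gronwall's inequality, the actual record is within $2\eta he^{Lh}$ of it. Thus $V$, $x_{\rm f}$ and $\varepsilon$ change by $O(\eta)$, and (15) persists for small $\eta$. ∎

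Neither the experiment nor the controller uses $(A,B)$, and (12) shows whether $h$ and $a$ were well chosen. Condition (14) holds in two notable cases:

- The origin is an equilibrium at which $f$ is differentiable with controllable linearization, $a$ is small, and $\varepsilon$ is small relative to $a$.
- The function $f(x,u)-Ax-Bu$ is bounded, $\varepsilon$ is arbitrary, and $a$ is large. This includes the flexible-joint manipulator of [1].

### D. Comparison with time-invariant feedback and a numerical example

The controller (13) produces an oscillation rather than an equilibrium. The next result explains why.

**Proposition 1.** *Let $f(x,u)=f_0(x)+Bu$, where $\operatorname{rank}B<n$ and $f_0$ has Lipschitz constant $L_0<L_f$. Let $\mathcal S\subset\mathbb R^n$ be finite. Suppose that a continuous controller $\dot\zeta=g(\zeta,x)$, $u=k(\zeta,x)$ gives a closed-loop equilibrium $(x_*,\zeta_*)$ when $d=0$. Then there is an $L_f$-Lipschitz $\tilde f_0$, equal to $f_0$ on $\mathcal S$ and arbitrarily close to it in sup norm, for which $(x_*,\zeta_*)$ is an equilibrium that is not asymptotically stable.*

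*Proof.* Take $\alpha\in(0,1)$ with $L_0/(1-\alpha)\le L_f$. Take $R>0$ smaller than the distance from $x_*$ to $\mathcal S\setminus\{x_*\}$. Let $\Pi$ be the radial map about $x_*$ that collapses the ball of radius $\alpha R$ to $x_*$, is the identity outside radius $R$, and is affine in the radius in between. Its Lipschitz constant is $1/(1-\alpha)$.

The function $\tilde f_0=f_0\circ\Pi$ is $L_f$-Lipschitz, agrees with $f_0$ on $\mathcal S\cup\{x_*\}$, and is within $L_0R$ of $f_0$. Choose $q\neq0$ with $q^\top B=0$. Near $x_*$ the new plant satisfies $q^\top\dot x=q^\top f_0(x_*)=0$ for every input. This rules out asymptotic stability. ∎

A globally contractive time-invariant system has a unique equilibrium, which is asymptotically stable [3]. So no such controller enforces global contraction on all plants compatible with finitely many samples, even noise-free ones. Moreover, for small $\alpha$ and $R$, the difference $\tilde f_0-f_0$ is an admissible remainder for any $\varepsilon>0$ once $\ell>2L_0$. The need for a small Jacobian bound in [1] is therefore inherent in time-invariant feedback.

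**Example 1.** Let $f(x,u)=(x_2,u)$, $\varepsilon=0.02$ and $\ell=9$, so that $L=10$. One admissible remainder is $r=(-0.02\sin 450x_2,\ 0)$, for which $\partial\dot x_1/\partial x_2$ ranges over $[-8,10]$.

Take $\sigma=2\cdot10^{-4}$ and $h=8\sigma$. From $x_0=0$, apply the values $1/\sigma,\ 0,\ 1-1/\sigma,\ -1$ for time $\sigma$ each, and then their negatives. Let the even-numbered intervals be the holds. The unperturbed record has $x_{\rm f}=0$ and $V=[e_1\ \ {-e_2}\ \ {-e_1}\ \ e_2]$.

With $G=V^\top/2$ we get $\gamma=0.2064$, and the left side of (12b) is below $0.44$. All of (12) holds with $\kappa=1/2$ and $\rho=\sigma$. The input amplitude is $5000$ and the ball is small. We have not optimized constants. The next section removes the restriction to a ball.

## IV. Establishing contractivity with large remainders

From now on $f$ is a known model, for instance one estimated from data, and $r$ is its error. A record can then be produced by simulating the model.

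### A. Nonlinear models

**Theorem 3.** *Let Assumption 1 hold. Suppose that $\dot x=f(x,u)$ can be steered from any state to any state in any positive time. Fix any $\varepsilon>0$, $\ell\ge0$ and $x_0\in\mathbb R^n$. For all sufficiently small $h$, there is a sampled-data controller that makes (1) contractive with factor $1/2$ on $\mathcal X=\{x:|x-x_0|\le6\varepsilon h\}$. Moreover, $F_k(\mathbb R^n)\subseteq\mathcal X$ for all $d\in\mathcal D(\varepsilon,\ell)$ and all $k$.*

*Proof.* The convex hull of the range of $f$ is $\mathbb R^n$. Otherwise the range would lie in a half-space $q^\top v\le c$, and $q^\top x$ could not be increased arbitrarily fast.

Put $N=2n(n+1)$ and $K=12N\varepsilon$. By Carathéodory's theorem, each of the $2n$ vectors $\pm Ke_j$ is a convex combination $\sum\alpha_iv_i$ of its own group of $n+1$ velocities $v_i=f(x_i,u_i)$. For $i$ in that group, set $G_i=\pm\alpha_ie_j^\top/(2K)$. Then
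$$VG=I_n,\qquad \mathbf 1^\top G=0,\qquad |G_i|\le\frac1{2K},\qquad \sum_i|G_i|=\frac nK .$$
These choices do not depend on $h$.

Let $\sigma=h/(2N)$. Take as the $i$-th hold the solution of $\dot x=f(x,u_i)$ of duration $\sigma$ that ends at $x_i$. Join the holds into a loop from $x_0$ to $x_0$ by $N+1$ transfers, each of duration $h/(2N+2)$.

With $\kappa=1/2$ and $\rho=6\varepsilon h$, conditions (12c) and (12d) hold, since $\bar v\ge K$ and $x_{\rm f}=x_0$. The left side of (12b) is at most
$$\tfrac1{12}+\big(\tfrac43+10n\bar v/K\big)Lh, \tag{16}$$
which is below $1/2$ for small $h$. Theorem 1 gives contractivity on $\mathcal X$.

If $x(kh)\notin\mathcal X$, apply an input that steers the model from $x(kh)$ to $x_0$ in time $h$. The plant then ends within $\frac43\varepsilon h$ of $x_0$. ∎

The hypothesis covers globally feedback linearizable models that satisfy Assumption 1. The theorem itself does not require $f$ to be differentiable. Outside $\mathcal X$, the controller may depend discontinuously on the sampled state.

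### B. Linear models

For linear models we obtain a global estimate and an explicit cost.

**Theorem 4.** *Let $f(x,u)=Ax+Bu$, $\varepsilon>0$ and $\ell\ge\max\{1,\|A\|\}$. A controller achieving (5) globally on $\mathcal D(\varepsilon,\ell)$ exists if and only if $(A,B)$ is controllable.*

*In that case there is a sampled-data controller with $h=1/(80n\ell)$ that has the properties in Theorem 3 with $x_0=0$. It achieves (5) globally with $\lambda=\ell$ and $c_0=C\ell^{2\nu-2}$, and*
$$|u(t)|+|\dot x(t)|\le C\varepsilon\ell^{\nu-1}\qquad(t\ge h). \tag{17}$$
*The constant $C$ depends only on $(A,B)$.*

*Proof.* Suppose $(A,B)$ is not controllable, and let $P$ be the orthogonal projection onto $\mathcal R_n^\perp$. Let $\Pi$ be the projection onto a small ball about zero. The remainder $r(x)=-PA\,\Pi(Px)$ is admissible. Since $PA=PAP$ and $PB=0$, it keeps $Px$ constant inside that ball for every input. Hence (5) fails.

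Now let $(A,B)$ be controllable. Below, $C$ denotes constants that depend only on this pair. Since $\mathbb R^n=A\mathcal R_{\nu-1}+\operatorname{im}B$, we can write $e_j=Ap_j+Ba_j$ with $p_j\in\mathcal R_{\nu-1}$.

Repeat the construction of Theorem 3 with $N=2n$, $K=24n\varepsilon$, and the single point $\pm K(p_j,a_j)$ in each group. We have $\bar v\le\frac{13}{12}K$ and $Lh\le1/(40n)$, so (16) is below $1/2$. Take the transfers from Lemma 3 in the Appendix. By parts (i) and (ii) of that lemma, the endpoints of all holds satisfy $|D_h^{-1}x|\le C\varepsilon h^{1-\nu}$. Part (iii) gives
$$\sup|\bar u|+\operatorname{Var}(\bar u)\le C\varepsilon h^{1-\nu}, \tag{18}$$
where $\operatorname{Var}$ denotes total variation.

The same lemma provides an input $S(t)p$ that steers the model from any $p$ to zero in time $h$, with $\|S(t)\|\le Ch^{-\nu}$. Let $\pi$ be the projection onto $\mathcal X$. With $\xi=x(kh)$, define
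$$u(kh+t)=u^{-G\pi(\xi)}(t)+S(t)\big(\xi-\pi(\xi)\big). \tag{19}$$
On $\mathcal X$ this is (13). Let $F^0$ be the period map on $\mathcal X$ for $d=0$, which fixes zero. By superposition,
$$|F_k(\xi)|\le|F^0(\pi(\xi))|+\tfrac43\varepsilon h\le3\varepsilon h+\tfrac43\varepsilon h\le6\varepsilon h.$$
Thus $F_k(\mathbb R^n)\subseteq\mathcal X$, and the second term of (19) vanishes for $t\ge h$. Now (18) and Gronwall's inequality give (17).

An increment of $\bar u$ at $s$ contributes to $u^\tau(t)-u^{\hat\tau}(t)$ only for $t$ between $\theta_\tau(s)$ and $\theta_{\hat\tau}(s)$. Therefore
$$\int_0^h|u^\tau-u^{\hat\tau}|\le\operatorname{Var}(\bar u)\,|\tau-\hat\tau|_1 .$$
Since $\sum_i|G_i|=1/(24\varepsilon)$, the input (19) is a globally $C\ell^{\nu-1}$-Lipschitz function of $\xi$ with values in $L^1$. On every period, then,
$$|x(t)-\hat x(t)|\le C\ell^{\nu-1}|x(kh)-\hat x(kh)|+\tfrac43\int_{kh}^t|w-\hat w| .$$
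For $k\ge1$ and $t=(k+1)h$, the factor $C\ell^{\nu-1}$ can be replaced by $1/2\le e^{-\ell h}$. Iterating proves (5). ∎

### C. Dictionary and kernel models

We return to the question raised in [1]. Suppose an inner feedback has made the estimated model globally contractive, as in [1, Theorem 1], and let $u$ be an additional input. After the equilibrium is shifted to the origin, the resulting vector field $f_0$ satisfies
$$f_0(0)=0,\qquad x^\top Wf_0(x)\le-\beta\,x^\top Wx\quad\text{for all }x, \tag{20}$$
for some $W\succ0$ and $\beta>0$.

**Corollary 2.** *Let $f(x,u)=f_0(x)+Bu$ satisfy Assumption 1 and (20). Suppose $f_0$ is differentiable at zero with Jacobian $A$, and $(A,B)$ is controllable. For every $\ell\ge0$ there are $\varepsilon_0,C>0$ such that the following holds for each $\varepsilon\in(0,\varepsilon_0]$. Some sampled-data controller with $|u|\le C\varepsilon$ makes (1) contractive on a ball $\mathcal X$. For all $d\in\mathcal D(\varepsilon,\ell)$, every solution reaches $\mathcal X$ at a sampling instant and satisfies $|x(t)|\le C\varepsilon$ thereafter.*

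*Proof.* By (20), there is $R\ge12$, independent of $\varepsilon$, such that $\limsup_{t\to\infty}|x(t)|<R\varepsilon$ when $u=0$. Apply $u=0$ on periods with $|x(kh)|>R\varepsilon$. On the others, apply (19), designed for the class $\mathcal D(2\varepsilon,\ell')$ with $\ell'=1+\ell+2L_f$.

Every solution has a period of the second kind. On such a period $|u|,|x|\le C\varepsilon$, with $C$ independent of $\varepsilon$. Let $\Pi$ be the projection onto the ball of radius $C\varepsilon$, and put $\tilde r(x)=f_0(\Pi x)-A\Pi x$. This function is $2L_f$-Lipschitz. By differentiability at zero, it is bounded by $\varepsilon$ when $\varepsilon$ is small.

On these periods the solution therefore obeys $\dot x=Ax+Bu+\tilde r+d$, with $\tilde r+d\in\mathcal D(2\varepsilon,\ell')$. Theorem 4 applies. Its ball has radius $12\varepsilon h\le R\varepsilon$, so all later periods are also of the second kind. ∎

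Thus a sufficiently accurate uniform error bound is enough, together with any finite Lipschitz bound on the error. The oscillation vanishes as the accuracy improves.

## V. The price of contraction

The bound (17) grows quickly with $\ell$. We now show that this growth is unavoidable. In this section a controller is any causal map from state trajectories to piecewise continuous inputs. It may be nonlinear and time-varying, have unlimited memory, and observe the state continuously.

**Theorem 5.** *Let $f(x,u)=Ax+Bu$ be controllable with index $\nu\ge2$. There are $c,\ell_0>0$, depending only on $(A,B)$, with the following property. Let $\varepsilon>0$ and $\ell\ge\ell_0$, and suppose a controller achieves (5) globally on $\mathcal D(\varepsilon,\ell)$ with some $c_0,\lambda>0$. Then every closed-loop solution with $d=0$ satisfies*
$$\operatorname*{ess\,sup}_{t\ge t_0}|\dot x(t)|>c\,\varepsilon\ell^{\nu-1}\qquad\text{for all }t_0\ge0 .$$

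The proof shows that, along any slower trajectory, an admissible remainder can create a nearly conserved quantity that the input does not affect. We first construct the corresponding covector.

**Lemma 2.** *Let $(A,B)$ be as in Theorem 5. There is $C_*>0$, depending only on this pair, such that the following holds. Let $\varepsilon>0$ and $\Lambda\ge1$, and let $x_*$ solve $\dot x_*=Ax_*+Bu_*$ with $|\dot x_*|\le\varepsilon\Lambda^{\nu-1}$ on $[t_0,\infty)$. Then there is a bounded, Lipschitz, nowhere vanishing $p:[t_0,\infty)\to\mathbb R^n$ with*
$$B^\top p=0,\qquad |\dot p+A^\top p|\le C_*\Lambda|p|,\qquad |(\dot p+A^\top p)^\top\dot x_*|\le C_*\Lambda\varepsilon|p|. \tag{21}$$

*Proof.* Choose $q\ne0$ orthogonal to $\mathcal R_{\nu-1}$, and put $q_j=(A^\top)^{j-1}q$ for $1\le j\le\nu$. Scale $q$ so that all $|q_j|\le1$. We have $B^\top q_j=0$ for $j<\nu$, while $B^\top q_\nu\ne0$. The $q_j$ are linearly independent: multiplying a relation with highest index $k$ by $B^\top(A^\top)^{\nu-k}$ would give $B^\top q_\nu=0$.

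Let $M=\varepsilon\Lambda^{\nu-1}$ and $y_j=q_j^\top\dot x_*$, so that $|y_j|\le M$. For $j<\nu$, the function $y_j=q_{j+1}^\top x_*$ is Lipschitz and $\dot y_j=y_{j+1}$. Define the local time scale
$$T:=\max\Big\{\Lambda^{-1},\ \max_{j<\nu}\big(|y_j|/M\big)^{1/(\nu-j)}\Big\}\in[\Lambda^{-1},1].$$
Then $|y_j|\le MT^{\nu-j}$ for all $j\le\nu$. The function $T$ is Lipschitz. Where index $j$ attains the maximum,
$$(\nu-j)T^{\nu-j-1}|\dot T|=|y_{j+1}|/M\le T^{\nu-j-1},$$
so $|\dot T|\le1$. For $j<\nu$, set
$$z_j:=\frac{y_j}{MT^{\nu-j}},\qquad Y:=MT^{\nu-1}=\varepsilon(\Lambda T)^{\nu-1},\qquad \psi:=\max\{|z_1|,\ \varepsilon/Y\}.$$
We have $|z_j|\le1$ and $\psi\le1$. Each of $|\dot z_j|$, $|\dot Y|/Y$ and $|\dot\psi|$ is at most $\nu/T\le\nu\Lambda$.

Next define
$$g:=\psi\operatorname{arsinh}(y_1/\varepsilon),\qquad b:=\frac{\varepsilon\sinh g-y_1}{Y},\qquad Z:=\sum_{j=2}^{\nu-1}z_j^2 .$$
Since $\operatorname{arsinh}(s^{\nu-1})\le\nu s$ for $s\ge1$, and $|y_2|\le Y/T$,
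$$|\dot g|\le\frac\nu T\,\nu\Lambda T+\frac{\max\{|y_1|,\varepsilon\}}{Y}\,\frac{|y_2|}{\sqrt{y_1^2+\varepsilon^2}}\le(\nu^2+1)\Lambda .$$
The number $\varepsilon\sinh g$ lies between $0$ and $y_1$, and $\varepsilon\cosh g\le\sqrt2\,Y$. Hence $|b|\le1$ and $|\dot b|\le C\Lambda$, with $C$ depending only on $(A,B)$.

If $\psi=1$, then $b=0$. If $\psi<1$, the maximum defining $T$ is attained at some $j\ge2$, so $Z\ge1$. It follows that the vector
$$\varphi:=q_1+\frac b{\max\{1,Z\}}\sum_{j=2}^{\nu-1}T^{j-1}z_jq_j$$
satisfies
$$B^\top\varphi=0,\qquad \varphi^\top\dot x_*=y_1+bY=\varepsilon\sinh g,\qquad |\dot\varphi|\le C\Lambda .$$
Also $C^{-1}\le|\varphi|\le C$, where the lower bound follows from the independence of the $q_j$.

Take $p=\varphi/\cosh g$. It is bounded and nonzero, and $|\dot p|\le C\Lambda|p|$. This gives the first two claims in (21). Since $B^\top p=B^\top\dot p=0$,
$$(\dot p+A^\top p)^\top\dot x_*=\frac d{dt}\big(p^\top Ax_*\big)=\frac d{dt}\big(\varepsilon\tanh g\big)=\frac{\varepsilon\dot g}{\cosh^2g},$$
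which gives the third. ∎

*Proof of Theorem 5.* Put $\ell_0=4C_*$, $\Lambda=\ell/\ell_0$ and $c=\ell_0^{1-\nu}$. Suppose a closed-loop solution $x_*$ with $d=0$ has $|\dot x_*|\le\varepsilon\Lambda^{\nu-1}$ on $[t_0,\infty)$. With $p$ from Lemma 2, set
$$\Delta_0:=-\frac{p\,(\dot p+A^\top p)^\top}{|p|^2}.$$
Then $\|\Delta_0\|\le\ell/4$ and $|\Delta_0\dot x_*|\le\varepsilon\ell/4$.

Fix $t_1>t_0+1$. The velocity $\dot x_*$ is piecewise continuous on $[t_0,t_1]$. Replace $\Delta_0$ by zero near its jump times, near the endpoints and outside this interval, and then mollify. Uniform continuity of $\dot x_*$ between jumps yields a smooth $\Delta$, supported in $(t_0,t_1)$, with
$$\|\Delta\|\le\ell/4,\qquad |\Delta\dot x_*|\le\varepsilon\ell/2,$$
and with $E:=\int_{t_0}^{t_1}\|\Delta-\Delta_0\|$ as small as we wish.

For $\beta,\eta>0$, let $\chi(s)=\min\{1,\max\{0,\beta\ln(\eta/s)\}\}$ and $\chi(0)=1$. This cutoff equals one near zero, vanishes for $s\ge\eta$, and satisfies $|s\chi'(s)|\le\beta$. Define
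$$r(t,x):=\chi\big(|x-x_*(t)|\big)\,\Delta(t)\big(x-x_*(t)\big),$$
with $r=0$ for $t\notin(t_0,t_1)$. Then $|r|\le\ell\eta/4$, the Lipschitz constant of $r$ in $x$ is at most $(1+\beta)\ell/4$, and
$$|\partial_tr|\le\eta\|\dot\Delta\|+\varepsilon\ell/2+\beta\ell|\dot x_*|/4 .$$
For small $\beta$ and $\eta$, the function $r$ satisfies (2) and $|r|\le\varepsilon/2$. It vanishes along $x_*$, so $x_*$ is also a closed-loop solution under $d=r$.

Let $x$ be a solution from the same initial state under $d=r+w$, where $w=\delta p$ on $[t_0,t_0+1]$ and $w=0$ elsewhere. This perturbation is admissible for small $\delta>0$. Write $\xi=x-x_*$ and $\bar p=\sup|p|$. By (5),
$$\xi(t_0)=0,\qquad |\xi|\le c_0\delta\bar p,\qquad |\xi(t_1)|\le c_0\delta\bar p\,e^{-\lambda(t_1-t_0-1)}.$$
For small $\delta$, the solution stays where $\chi=1$. Because $B^\top p=0$, whatever input is applied,
$$\frac d{dt}\big(p^\top\xi\big)=p^\top(\Delta-\Delta_0)\xi+p^\top w .$$
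Integrating over $[t_0,t_1]$ and dividing by $\delta$ gives
$$\int_{t_0}^{t_0+1}|p|^2\le c_0\bar p^{\,2}\big(e^{-\lambda(t_1-t_0-1)}+E\big).$$
The left side is a fixed positive number. Choosing $t_1$ large and then $E$ small gives a contradiction. ∎

Theorems 4 and 5 show that the optimal steady-state speed is of order $\varepsilon\ell^{\nu-1}$. The constant $c$ does not depend on $c_0$ or $\lambda$, so accepting slower convergence or larger overshoot does not reduce this order. Some Lipschitz bound is also indispensable, since no controller with bounded steady-state speed can serve all $\ell$.

## VI. Conclusions

Contraction can be enforced from values of the vector field and a Lipschitz bound by controlling the timing of a recorded input. The method needs no dictionary. For models that are controllable in arbitrarily short time, it tolerates bounded Lipschitz remainders of any size. Its cost is a persistent oscillation, whose order is optimal for linear models with $\nu\ge2$.

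Two questions remain open. Theorem 5 uses time-varying remainders, and we do not know whether the same order is necessary when they are time-invariant. Conditions (12) are only sufficient, and it would be useful to characterize exactly which records allow contraction to be enforced.

## Appendix

The following scaling argument gives the estimate on fast controls that we need; compare [19].

**Lemma 3.** *Let $(A,B)$ be controllable and $s_0\in(0,1]$. There are $C>0$ and invertible matrices $D_h$ such that, for all $h\in(0,1]$, the system $\dot x=Ax+Bu$ has the following properties.*

*(i) $|D_h^{-1}p|\le h^{-k}|p|$ for all $p\in\mathcal R_k$.*

*(ii) Under a constant input $u$, $|D_h^{-1}x(t)|\le C(|D_h^{-1}x(0)|+|u|)$ for $|t|\le h$.*

*(iii) Any $p$ can be steered to any $p'$ in time $s_0h$ by a smooth input that is linear in $(p,p')$. Its sup norm and total variation are at most $C(|D_h^{-1}p|+|D_h^{-1}p'|)$.*

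*Proof.* Let $\mathcal E_k$ be the orthogonal complement of $\mathcal R_{k-1}$ in $\mathcal R_k$, and let $D_h$ act as $h^k$ on $\mathcal E_k$. This gives (i).

In this decomposition, the blocks $A_{jk}$ vanish for $j>k+1$, and each $A_{k+1,k}$ is onto. The scaled state $\tilde x(s)=D_h^{-1}x(hs)$ satisfies $\tilde x'=A_h\tilde x+Bu$, where $A_h$ has blocks $h^{1+k-j}A_{jk}$. Thus $A_h$ extends continuously to $h=0$, which gives (ii).

The pair $(A_h,B)$ is controllable for every $h\in[0,1]$. At $h=0$ this follows from the surjectivity of the blocks $A_{k+1,k}$. By compactness, its Gramian $W_h$ on $[0,s_0]$ has a uniformly bounded inverse. In scaled time, the input
$$B^\top e^{A_h^\top(s_0-s)}W_h^{-1}\big(D_h^{-1}p'-e^{A_hs_0}D_h^{-1}p\big)$$
proves (iii). ∎
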